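\documentclass[fleqn,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\risk}{\mathcal R}
\newcommand{\inn}{\mathcal C}
\newcommand{\cls}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Lp- and Risk Consistency of Localized SVMs with Unbounded Overlap:\\ A Necessary and Sufficient Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

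\begin{document}
\maketitle

\begin{abstract}
A localized support vector machine (SVM) trains SVMs on several regions of the input space and blends them by means of weight functions. K\"ohler proved $L_p$- and risk consistency for convex distance-based losses of growth type $p$, provided that the number of regions containing a point stays bounded. We determine exactly how far this restriction can be relaxed. We define an effective overlap, which depends on the regions, the weights and $p$, and prove that a class of weighted regionalizations guarantees consistency if and only if its effective overlap is bounded. This holds for each such loss and each input distribution, and it includes the exact trade-off between overlap and moments of the output. The sufficiency part also needs less regularization than K\"ohler's theorems and no uniform bound on local moments. For sliding windows in dimension $d$ with inverse distance weights of exponent $\alpha>0$, the criterion becomes $\alpha<d(1-1/p)$.

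\vspace*{1ex}\noindent\textbf{Keywords:} localized learning, overlapping regions, consistency, kernel methods, support vector machines
\end{abstract}

\section{Introduction}

Training a support vector machine (SVM) is expensive on large samples, and one choice of hyperparameters need not suit the whole input space. Localized SVMs address both issues by covering the input space with regions, training one SVM per region, and predicting with a weighted average of the SVMs whose regions contain the test point. \citet{K23} showed that this procedure is $L_p$- and risk consistent for all convex distance-based losses of growth type $p$, with regions and kernels that may change with the sample size. The main structural hypothesis of those theorems is the following.
\begin{description}
\item[(R2)] There is a constant $s_{\max}$ such that, for every sample size, no point lies in more than $s_{\max}$ regions.
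\end{description}
This excludes densely placed sliding windows as well as ensembles of a growing number of partitions. It cannot just be deleted, as Example~\ref{ex:fail} shows.

The goal of this paper is to find the condition that should take its place. We attach to a system of regions and weights a number which we call its \emph{effective overlap}. It is at most $s_{\max}$ and can be arbitrarily much smaller. We prove that bounded effective overlap implies both types of consistency (Theorem~\ref{thm:suff}), which contains both main theorems of \citet{K23}. We then prove that no further relaxation is possible: every class of weighted regionalizations with unbounded effective overlap admits localized SVMs that satisfy all remaining hypotheses and whose risk tends to infinity (Theorem~\ref{thm:iff}). For atomless inputs and non-nested regions, this happens even if all regions share one fixed kernel and one regularization parameter (Theorem~\ref{thm:single}). Theorem~\ref{thm:free} gives the distribution-free form of the criterion.

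Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:loc} reviews earlier work and defines localized SVMs and the effective overlap. The results are stated in Section~\ref{sec:cons} and discussed in Section~\ref{sec:disc}. The appendices contain the proofs.

\section{Prerequisites}\label{sec:pre}

The following assumption is in force throughout.

\begin{ass}\label{ass:basic}
The space $\X$ is complete, separable and metric, $\Y\subseteq\R$ is closed, and $P$ is a Borel probability measure on $\X\times\Y$ with marginal $\mu$ on $\X$. The loss is $L(y,t)=\psi(y-t)$, where $\psi\colon\R\to[0,\infty)$ is convex, $\psi(0)=0$, and $\psi$ is of \emph{growth type} $p\in[1,\infty)$: for some $c_L,C_L>0$,
\[
c_L|u|^p-1\le\psi(u)\le C_L(1+|u|^p),\qquad u\in\R .
\]
\end{ass}

The pinball, Huber and $\eps$-insensitive losses have $p=1$, and the least squares loss has $p=2$. We write $\|\cdot\|_{a,\nu}$ for the norm of $L_a(\nu)$, $a'$ for the exponent conjugate to $a$, and $|P|_a:=(\E_P|Y|^a)^{1/a}$. The data set $D_n$ consists of the first $n$ terms of an i.i.d.\ sequence with law $P$. A data set and its empirical distribution are denoted by the same letter.

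The \emph{risk} of $f$ is $\risk_P(f):=\E_P\psi(Y-f(X))$, and $\risk_P^*$ is its infimum over all measurable $f$. Suppose that $|P|_p<\infty$, and fix a version of $P(\cdot\,|\,x)$ with a finite $p$-th moment for every $x$. Let $F^*(x)$ be the set of minimizers of the inner risk $\inn_x(t):=\int\psi(y-t)\dd P(y|x)$. By Lemma~\ref{lem:cal}, this is a non-empty compact interval with measurable endpoints. Predictors $f_n$ are \emph{risk consistent}, respectively \emph{$L_p$-consistent}, if
\[
\risk_P(f_n)\to\risk_P^*,\qquad\text{respectively}\qquad
\int\operatorname{dist}\big(f_n(x),F^*(x)\big)^p\dd\mu(x)\to0,
\]
in probability. If the risk has a $\mu$-a.s.\ unique minimizer $f^*$, the latter is the usual property $\|f_n-f^*\|_{p,\mu}\to0$.

Let $k$ be a measurable kernel with $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$ and separable reproducing kernel Hilbert space (RKHS) $H$. For $\lb>0$, the \emph{SVM}
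\[
f_{D,\lb,k}:=\operatorname*{arg\,min}_{f\in H}\ \risk_D(f)+\lb\|f\|_H^2
\]
exists, is unique and depends measurably on $D$ \citep[Chapters 5 and 6]{SC08}. We write $(\phi\otimes\phi)(x,x'):=\phi(x)\phi(x')$. Besides $|f(x)|\le\|f\|_H\sqrt{k(x,x)}$, we use two standard facts, see \citet{A50} and \citet[Theorem~4.21]{SC08}.
\begin{description}
\item[(K1)] If $\beta^2k-k^0$ is a kernel, then the RKHS $H^0$ of $k^0$ lies in $H$, and $\|f\|_H\le\beta\|f\|_{H^0}$ for $f\in H^0$.
\item[(K2)] For $\eta>0$, the RKHS of $(\omega\otimes\omega)\cdot(\eta k+\sum_{i=1}^m\phi_i\otimes\phi_i)$ consists of the functions $\omega\cdot(g+\sum_i\theta_i\phi_i)$ with $g\in H$ and $\theta\in\R^m$. The squared norm is the minimum of $\eta^{-1}\|g\|_H^2+\sum_i\theta_i^2$ over all such representations.
\end{description}

\section{Localized Approach}\label{sec:loc}

We first place the question among earlier results, then define localized SVMs, and finally introduce the quantity that governs their consistency.

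\subsection{Overview of earlier work}

Local training goes back at least to \citet{BV92}. Some practical variants train each SVM on a larger set than the one on which it predicts \citep{SB10}. Learning rates under distributional assumptions are known for partitions \citep{MS16,M19,BS22} and for equally weighted ensembles of random partitions \citep{H21}. \citet{H13} proved consistency, for bounded outputs, of SVMs trained on the nearest neighbors of the test point. All of these concern particular weights.

General weights on overlapping regions were treated by \citet{DC18} for Lipschitz losses and a fixed regionalization, and by \citet{K23} for changing regionalizations subject to (R2); see also \citet{K25}. To our knowledge, there is neither a consistency result for general weights without (R2) nor a necessary condition on the overlap. The model for our characterization is the theorem of \citet{S77} on weighted averages of the outputs. Its condition does not carry over directly, since the error of a local SVM may be concentrated in that part of its region where its weight is largest.

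\subsection{Prerequisites regarding localized SVMs}

\begin{dfn}
A \emph{scheme} is a finite family $S=(A_i,w_i)_{i=1}^m$ of measurable regions $A_i\subseteq\X$ and measurable weights $w_i\colon\X\to[0,1]$ such that $\sum_iw_i=1$ and $w_i=0$ outside $A_i$. We put $I:=\{i:\mu(A_i)>0\}$, and $\mu_i:=\mu(\cdot\,|A_i)$, $P_i:=P(\cdot\,|A_i\times\Y)$ for $i\in I$.
\end{dfn}

At sample size $n$ we use a scheme $S_n=(A_{n,i},w_{n,i})_{i=1}^{m_n}$, and the associated objects receive the index $n$. The schemes are deterministic. Schemes that are random but independent of the training data, as in \citet{K23}, are covered by conditioning on them.

Let $D_{n,i}$ consist of the $d_{n,i}$ observations in $D_n$ with input in $A_{n,i}$. Given kernels $k_{n,i}$ on $\X$ and parameters $\lb_{n,i}>0$, let $f_{n,i}:=f_{D_{n,i},\lb_{n,i},k_{n,i}}$, with $f_{n,i}:=0$ if $d_{n,i}=0$. Restricting $k_{n,i}$ to $A_{n,i}$ before training would give the same function on $A_{n,i}$. The \emph{localized SVM} is
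\[
f_n:=\sum_{i=1}^{m_n}w_{n,i}f_{n,i}.
\]

\subsection{The effective overlap}

Some restriction on the overlap is needed even in the most familiar setting.

\begin{exa}\label{ex:fail}
Take the least squares loss, a fixed Gaussian kernel, $X$ uniform on $[0,2]$, and $Y=\one_{(1,2]}(X)$. Use $m=\lceil n^{1/5}\rceil$ regions $[0,1]\cup[1+\frac{i-1}m,1+\frac im]$, any weights, and $\lb=m^{-1/2}$. All hypotheses of \citet{K23} except (R2) hold. Comparison with the zero function gives $\lb\,\E\|f_{n,i}\|_H^2\le1/(m+1)$. Hence $\E\|f_n\|_{2,\mu}^2\le m^{-1/2}\to0$, and $f_n$ is inconsistent.
\end{exa}

The idea of the next definition is to count the region $A_i$ with a multiplicity $c_i$, which may be small if its weight is small.

\begin{dfn}\label{def:overlap}
A vector $c\in(0,\infty)^m$ is \emph{admissible} for a scheme $S$ if
\begin{equation}\label{eq:adm}
\big\|\big(c_i^{-1/p}\,w_i(x)\big)_{i=1}^m\big\|_{\ell_{p'}}\le1
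\end{equation}
for $\mu$-almost all $x$. Let $W_c:=\sum_ic_i\one_{A_i}$. For $r\in[1,\infty)$, the \emph{effective overlap} is
\[
s_{p,r}(S,\mu):=\inf\big\{\|W_c\|_{r',\mu}:c\text{ admissible}\big\}.
\]
Its distribution-free version $s_p(S)$ is the infimum of $\sup_xW_c(x)$ over all $c$ satisfying \eqref{eq:adm} for every $x$.
\end{dfn}

The parameter $r$ will correspond to the moment condition $|P|_{pr}<\infty$. The basic case is $r=1$, where $r'=\infty$. Condition \eqref{eq:adm} reads
\[
\max_i\frac{w_i(x)}{c_i}\le1\quad\text{if }p=1,\qquad
\sum_iw_i(x)\Big(\frac{w_i(x)}{c_i}\Big)^{1/(p-1)}\le1\quad\text{if }p>1 .
\]
Thus the effective overlap is the value of a convex program in $m$ variables, and by the power mean inequality it is non-increasing in $p$. Since $c=(1,\dots,1)$ is always admissible,
\begin{equation}\label{eq:R2}
s_{p,r}(S,\mu)\le s_p(S)\le\sup_x\sum_i\one_{A_i}(x).
\end{equation}

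\begin{exa}\label{ex:basic}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $S$ consist of the cells of $T$ partitions, with $w_i=\one_{A_i}/T$. Every point lies in $T$ regions, but $c_i=1/T$ shows that $s_p(S)\le1$.
\item Let each $w_i$ be the indicator of a set of positive measure. Then $c$ is admissible if and only if all $c_i\ge1$, so $s_{p,r}(S,\mu)=\|\sum_i\one_{A_i}\|_{r',\mu}$.
\item For given regions, the infimum of $s_{p,r}(S,\mu)$ over all weights is $\inf\{\|W_c\|_{r',\mu}:W_c\ge1\ \mu\text{-a.s.}\}$. Indeed, \eqref{eq:adm} and H\"older's inequality give $1=\sum_iw_i\le W_c^{1/p}$. Conversely, if $W_c\ge1$, then $c$ is admissible for the weights $w_i=c_i\one_{A_i}/W_c$.
\end{enumerate}
\end{exa}

\section{Consistency of Localized SVMs}\label{sec:cons}

We first show that bounded effective overlap is sufficient for consistency, and then that it is necessary.

\begin{ass}\label{ass:cons} Let $r\in[1,\infty)$.
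\begin{itemize}
\item $|P|_{pr}<\infty$.
\item The kernels $k_{n,i}$ are measurable, have separable RKHSs $H_{n,i}$, and satisfy $\kappa:=\sup_{n,i}\|k_{n,i}\|_\infty<\infty$.
\item There are bounded measurable kernels $k^{(1)},\dots,k^{(\ell)}$ whose RKHSs $H^{(j)}$ are separable and dense in $L_{pr}(\mu)$, and numbers $\beta_{n,i}>0$, such that for all $n,i$ the function $\beta_{n,i}^2k_{n,i}-k^{(j)}$ is a kernel for some $j$.
\item Each $\lb_{n,i}$ is a positive constant or a positive function of $d_{n,i}$.
\end{itemize}
\end{ass}

For $r=1$, the conditions on the kernels restate those of \citet{K23}, where they are phrased in terms of families of kernels of type $\beta$. For a single kernel one can take $\beta_{n,i}=1$. We set
\[
q:=\max\{0,1-2/p\},\qquad M_{n,i}:=1+\sum_{(x,y)\in D_{n,i}}(1+|y|^p).
\]
Note that $M_{n,i}^q=1$ if $p\le2$.

\begin{thm}\label{thm:suff}
Let Assumption~\ref{ass:cons} hold, and let $\sup_ns_{p,r}(S_n,\mu)<\infty$. If
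\begin{equation}\label{eq:L}
\max_{i\in I_n}\beta_{n,i}^2\lb_{n,i}\to0
\qquad\text{and}\qquad
\min_{i\in I_n}\frac{\lb_{n,i}d_{n,i}}{M_{n,i}^q}\to\infty
\end{equation}
in probability, then $(f_n)$ is $L_p$-consistent and risk consistent.

More generally, let $c_n$ be admissible for $S_n$ with $\sup_n\|W_{c_n}\|_{r',\mu}<\infty$. Put $\tilde\lb_{n,i}:=\min\{1,\beta_{n,i}^2\lb_{n,i}\}$ if $d_{n,i}>0$ and $\tilde\lb_{n,i}:=1$ otherwise. Then \eqref{eq:L} can be replaced by
\begin{equation}\label{eq:Lweak}
\sum_ic_{n,i}\,\mu(A_{n,i})\,\tilde\lb_{n,i}\to0
\qquad\text{and}\qquad
\min_{i:\,d_{n,i}>0}\frac{\lb_{n,i}d_{n,i}}{M_{n,i}^q}\to\infty
\end{equation}
in probability.
\end{thm}

\begin{rem}\label{rem:compare}
The case $r=1$ contains Theorems 4.3 and 4.6 of \citet{K23}. Both assume (R2), which bounds the effective overlap by \eqref{eq:R2}. Their hypotheses further include, or imply, boundedness of the $\lb_{n,i}$, the first part of \eqref{eq:L}, $\sup_{n,i\in I_n}|P_{n,i}|_p<\infty$, and
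\begin{equation}\label{eq:old}
\min_{i\in I_n}\lb_{n,i}^{p_1^*}d_{n,i}\big/|I_n|^{p_2^*}\to\infty .
\end{equation}
Here $p_1^*=\max\{p+1,p(p+1)/2\}$, while $p_2^*=\max\{2(p-1)/p,p-1\}$ if $p>1$ and $p_2^*>0$ if $p=1$.

For $p\le2$, \eqref{eq:old} plainly implies the second part of \eqref{eq:L}. For least squares, for instance, $\lb_{n,i}^3d_{n,i}/|I_n|\to\infty$ is relaxed to $\lb_{n,i}d_{n,i}\to\infty$. For $p>2$, bounded local moments and Markov's inequality show that $\max_{i:d_{n,i}>0}M_{n,i}/d_{n,i}$ is of order at most $|I_n|$ in probability. Since
\[
\Big(\frac{\lb_{n,i}d_{n,i}}{M_{n,i}^q}\Big)^{p/2}=\frac{\lb_{n,i}^{p/2}d_{n,i}}{(M_{n,i}/d_{n,i})^{p/2-1}},
\]
it then suffices that \eqref{eq:old} holds with the smaller exponents $p/2$ and $p/2-1$.
\end{rem}

Version \eqref{eq:Lweak} tolerates regions of very small probability. It therefore yields a rule that works for all input distributions at once.

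\begin{cor}\label{cor:univ}
Let $c_n$ satisfy \eqref{eq:adm} for $S_n$ at every point, with $\sup_{n,x}W_{c_n}(x)<\infty$. Use a single bounded continuous kernel whose RKHS is dense in $L_p(\mu)$ for every $\mu$, and let $\lb_{n,i}=\Lambda_n/d_{n,i}$, where
\[
\Lambda_n/n^q\to\infty\qquad\text{and}\qquad\frac{\Lambda_n}n\sum_ic_{n,i}\to0 .
\]
Then $(f_n)$ is $L_p$- and risk consistent for every $P$ with $|P|_p<\infty$.
\end{cor}

In Example~\ref{ex:basic}(i), $\sum_ic_{n,i}$ is the average number of cells per partition, so the number of partitions is unrestricted.

We now turn to necessity. A hypothesis such as (R2) specifies a class of schemes from which the $S_n$ may be drawn, and we ask for which classes the consistency theorems are true. The counterexamples will be of the following strong kind.

\begin{dfn}
Let $\cls$ be a class of schemes. A \emph{divergent instance} for $(\cls,\mu,r)$ consists of a distribution $P$ with marginal $\mu$ under which $Y$ is a function of $X$, schemes $S_n\in\cls$, kernels $k_{n,i}$, and deterministic parameters $\lb_{n,i}=\lb_n\in(0,1]$, such that Assumption~\ref{ass:cons} holds and, almost surely, \eqref{eq:L} holds,
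\begin{equation}\label{eq:poly}
\min_{i\in I_n}(\lb_n/m_n)^u\,d_{n,i}\to\infty\quad\text{for every }u>0,
\end{equation}
and nevertheless $\|f_n\|_{p,\mu}\to\infty$ and $\risk_P(f_n)\to\infty$.
\end{dfn}

By \eqref{eq:poly}, such an instance satisfies \eqref{eq:old} whatever the exponents are. Hence the next theorem is equally true with \eqref{eq:old} as an additional hypothesis.

\begin{thm}\label{thm:iff}
Let $\Y=\R$ and $r\in[1,\infty)$. Let $\mu$ be any Borel probability measure on $\X$ and $\cls$ any non-empty class of schemes. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\sup_{S\in\cls}s_{p,r}(S,\mu)<\infty$.
\item The localized SVM is $L_p$-consistent whenever $P$ has marginal $\mu$, all $S_n$ belong to $\cls$, and Assumption~\ref{ass:cons} and \eqref{eq:L} hold.
\item The localized SVM is risk consistent whenever the conditions in (ii) hold.
\end{enumerate}
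If (i) fails, there is a divergent instance for $(\cls,\mu,r)$.
\end{thm}

The instance constructed for this theorem uses different kernels on different regions. In general it has to: if all regions equal $\X$ and share the kernel and the parameter, then $f_n$ is the global SVM for any weights. For atomless inputs, nested regions are the only obstacle to using a single kernel.

\begin{thm}\label{thm:single}
In Theorem~\ref{thm:iff}, let $\mu$ be atomless, and let $\mu(A_j\setminus A_i)>0$ for all $i\ne j$ in every scheme of $\cls$. If (i) fails, there is a divergent instance in which all $k_{n,i}$ are one and the same kernel and $\beta_{n,i}=1$.
\end{thm}

If consistency is required for all input distributions, then higher moments no longer help, and the failure already occurs for constant outputs.

\begin{thm}\label{thm:free}
Let $\Y=\R$. If $\sup_{S\in\cls}s_p(S)<\infty$, then (i)--(iii) of Theorem~\ref{thm:iff} hold for all $\mu$ and $r$. Otherwise, there is a $\mu$ with the following property. For every $r$ and every bounded continuous kernel $k$ whose RKHS is dense in $L_{pr}(\mu)$, there is a divergent instance for $(\cls,\mu,r)$ in which $Y$ is constant and $k_{n,i}=a_nk+\phi_{n,i}\otimes\phi_{n,i}$, with $a_n>0$ and bounded continuous functions $\phi_{n,i}$.
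\end{thm}

On $\R^d$ one may take for $k$ a Gaussian kernel \citep[Theorem 4.63]{SC08}. If the regions are closed, these instances satisfy every hypothesis of the risk consistency theorem of \citet{K23} other than (R2).

By Example~\ref{ex:basic}(ii), if a single region is responsible for each test point, then the almost sure version of (R2) is exactly right under $|P|_p<\infty$. Under $|P|_{pr}<\infty$ with $r>1$, the exact requirement is a bounded moment of order $r/(r-1)$ for the number of regions containing $X$. For other weights the answer depends on the loss.

\begin{exa}\label{ex:shepard}
Let $\X=(\R/\mathbb Z)^d$ carry the maximum metric $|x-z|$ and the uniform distribution $\mu$. For integers $1\le R\le G/4$, take the closed balls $A_z$ of radius $R/G$ around the $G^d$ points $z$ of the grid of mesh $1/G$. For fixed $\alpha\ge0$, use inverse distance weights in the style of \citet{S68},
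\[
w_z(x)\ \propto\ (1+G|x-z|)^{-\alpha}\,\one_{A_z}(x).
\]
Let $\cls_\alpha$ be the class of all these schemes. It violates (R2) for every $\alpha$. We show in Appendix~\ref{app:proofs} that each of $s_p$ and $s_{p,r}(\cdot,\mu)$ is bounded on $\cls_\alpha$ if and only if
\[
\alpha=0\qquad\text{or}\qquad\alpha<d\,(1-1/p).
\]
In this range, Theorem~\ref{thm:suff} applies for every input distribution. Outside it, Theorem~\ref{thm:single} gives divergence with uniform inputs and a single kernel. For $0<\alpha<d/2$, the same class thus guarantees consistency for least squares regression but not for quantile regression.
\end{exa}

For $p=2$, the range $\alpha<d/2$ also appears in the analysis of singular Nadaraya--Watson weights by \citet{BRT19}.

\section{Discussion}\label{sec:disc}

Whether a class of schemes preserves the consistency of SVMs is decided by its effective overlap. The loss enters only through its growth type. The criterion is a finite-dimensional convex program, and Example~\ref{ex:basic}(iii) shows how to choose weights that meet it whenever the regions allow this. The proof of Theorem~\ref{thm:suff} uses the weights only pointwise, so they may even be fitted to the training data, as long as a deterministic $c_n$ stays admissible.

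The necessity results concern guarantees for a class of schemes and for all kernels permitted by Assumption~\ref{ass:cons}. A particular kernel with a particular sequence $(S_n)$ may still be consistent when the effective overlap is unbounded. We have kept the independence of the regions from the training data, and we do not claim that the conditions on $\lb_{n,i}$ are necessary.

\appendix

\section{Auxiliary Results}

Lemmas~\ref{lem:cal} and~\ref{lem:loo} serve the sufficiency proof, and the remaining lemmas serve the necessity proofs. The letter $C$ denotes constants that depend only on $\psi$, $p$ and $\kappa$ and may change from line to line. Let $\tau(y):=1+|y|^p$ and $\bar\tau(x):=\int\tau(y)\dd P(y|x)$. For all $u,v\in\R$,
\begin{gather}
\psi(u)\le C\tau(u),\qquad(1+|u|)^p\le C(1+\psi(u)),\label{eq:growth}\\
|\psi(u+v)-\psi(u)|\le C(1+|u|+|v|)^{p-1}|v|.\label{eq:lip}
\end{gather}
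To see \eqref{eq:lip}, put $R=1+|u|+|v|$. A convex function with values in $[0,CR^p]$ on $[-2R,2R]$ is $CR^{p-1}$-Lipschitz on $[-R,R]$.

Write $\Delta_x(t):=\inn_x(t)-\inf\inn_x$ and $\varrho_x(t):=\operatorname{dist}(t,F^*(x))$. For a function $f$, let $\Delta(f)$ and $\varrho(f)$ denote $x\mapsto\Delta_x(f(x))$ and $x\mapsto\varrho_x(f(x))$. The first lemma is a pointwise form of the link between $L_p$- and risk consistency, cf.\ \citet[Chapter~3]{SC08} and \citet[Theorems 3.2 and 3.4]{K23b}.

\begin{lem}\label{lem:cal}
Let $|P|_{pr}<\infty$. Then $\bar\tau\in L_r(\mu)$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $F^*(x)$ is a non-empty compact interval with measurable endpoints, and $|t|^p\le C\bar\tau(x)$ on $F^*(x)$. In particular, $\risk_P(f)-\risk_P^*=\int\Delta(f)\dd\mu$.
\item For $a\in\{1,r\}$, we have $\|\Delta(f)\|_{a,\mu}\le C\big(\|\bar\tau\|_{a,\mu}^{1-1/p}\|\varrho(f)\|_{pa,\mu}+\|\varrho(f)\|_{pa,\mu}^p\big)$.
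\item There are measurable $\Psi_K\ge0$ with $\|\Psi_K\|_{r,\mu}\to0$ as $K\to\infty$ such that $\varrho_x(t)^p\le K\Delta_x(t)+\Psi_K(x)$ for all $x$ and $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Jensen's inequality gives $\bar\tau\in L_r(\mu)$. By \eqref{eq:growth}, $\inn_x$ is finite and convex, with
\begin{equation}\label{eq:coerc}
\inn_x(0)\le C\bar\tau(x),\qquad|t|^p\le C\big(\inn_x(t)+\bar\tau(x)\big).
\end{equation}
This proves (a) apart from measurability. For that, note that $\min F^*(x)\le u$ if and only if the infimum of $\inn_x$ over the rationals below $u$ equals its infimum over all rationals. The upper endpoint is treated in the same way.

Applying \eqref{eq:lip} at the point of $F^*(x)$ nearest to $t$, and then Jensen's inequality, gives $\Delta_x(t)\le C(\bar\tau(x)^{1-1/p}\varrho_x(t)+\varrho_x(t)^p)$. H\"older's inequality yields (b).

For (c), put $\Psi_K(x):=\sup_{t}(\varrho_x(t)^p-K\Delta_x(t))\ge0$, where rational $t$ suffice. By (a) and \eqref{eq:coerc}, there is a constant $C_0$ with $\varrho_x(t)^p\le C_0(\Delta_x(t)+\bar\tau(x))$. Hence $\Psi_K\le C_0\bar\tau$ for $K\ge C_0$. Fix $x$ and $\eta>0$. By convexity, $\gamma:=\inf\{\Delta_x(t):\varrho_x(t)\ge\eta\}$ is positive. For $K\ge C_0$ we obtain
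\[
\Psi_K(x)\le\max\{\eta^p,\ C_0\bar\tau(x)-(K-C_0)\gamma\}.
\]
So $\Psi_K\to0$ pointwise, and dominated convergence applies.
\end{proof}

The next lemma uses the leave-one-out method of \citet{BE02} and \citet{Z03}. What we need from it is a remainder that is linear in the distribution, so that it can be summed over any number of regions.

\begin{lem}\label{lem:loo}
Let $|Q|_p<\infty$, $\|k\|_\infty\le\kappa$, $\lb>0$, $\eps\in(0,1]$ and $d\ge1$. For $D=((x_j,y_j))_{j=1}^d\sim Q^d$, put $\bar M:=\max\{1/\eps,1+\sum_{j=1}^d\tau(y_j)\}$ and $E:=\{\bar M^q\le\eps\lb d\}$. Then, for every $g\in H$,
\[
\E\big[\one_E\,\risk_Q(f_{D,\lb,k})\big]\le\risk_Q(g)+\lb\|g\|_H^2+C\,\E_Q\big[\tau(Y)\big(\eps+\one_{\{\tau(Y)>1/\eps\}}\big)\big].
\]
\end{lem}

\begin{proof}
Let $\Lambda:=\lb d$. The function $\hat f:=f_{D,\lb,k}$ minimizes $F(f):=\sum_{j=1}^d\psi(y_j-f(x_j))+\Lambda\|f\|_H^2$. Draw $(x_0,y_0)\sim Q$ independently, let $f^+$ minimize $F(f)+\psi(y_0-f(x_0))$, and put $\xi:=y_0-f^+(x_0)$. The $d+1$ observations enter $f^+$ symmetrically. Comparing $f^+$ with $g$ therefore gives
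\begin{equation}\label{eq:sym}
\E\psi(\xi)=\frac1{d+1}\,\E\sum_{j=0}^d\psi(y_j-f^+(x_j))\le\risk_Q(g)+\lb\|g\|_H^2 .
\end{equation}

Let $v:=\hat f-f^+$. Strong convexity gives $F(f^+)\ge F(\hat f)+\Lambda\|v\|_H^2$, and hence $F(f^++tv)\le F(f^+)-t\Lambda\|v\|_H^2$ for $t\in(0,1]$. By the optimality of $f^+$,
\[
t\Lambda\|v\|_H^2\le\psi(\xi-tv(x_0))-\psi(\xi).
\]
Apply \eqref{eq:lip}, divide by $t$ and let $t\to0$. As $|v(x_0)|\le\kappa\|v\|_H$, this yields
\begin{equation}\label{eq:stab}
|v(x_0)|\le C(1+|\xi|)^{p-1}/\Lambda .
\end{equation}

We now work on $E$. Suppose first that $p\le2$ or $\tau(y_0)\le\bar M$. Then $(1+|\xi|)^{p-2}\le C\bar M^q$. This is trivial for $p\le2$. Otherwise, comparing $f^+$ with $0$ gives $\psi(\xi)\le C\bar M$, and we use \eqref{eq:growth}. So \eqref{eq:stab} implies $|v(x_0)|\le C\eps(1+|\xi|)$, and \eqref{eq:lip} and \eqref{eq:growth} give
\[
\psi(y_0-\hat f(x_0))\le\psi(\xi)+C\eps(1+\psi(\xi)).
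\]
Suppose next that $p>2$ and $\tau(y_0)>\bar M$. Comparing $\hat f$ with $0$ gives
\[
|\hat f(x_0)|^2\le C\bar M/\Lambda\le C\bar M^{1-q}=C\bar M^{2/p}\le C\tau(y_0)^{2/p},
\]
so $\psi(y_0-\hat f(x_0))\le C\tau(y_0)$. Altogether,
\[
\one_E\,\psi(y_0-\hat f(x_0))\le\psi(\xi)+C\eps(1+\psi(\xi))+C\tau(y_0)\one_{\{\tau(y_0)>1/\eps\}} .
\]
Take expectations, and use \eqref{eq:sym} with $g$ for the first term and with $0$ for the second.
\end{proof}

For the necessity proofs we need witnesses of a large effective overlap. For a scheme $S$, a finite measure $\nu\ll\mu$ and $h\in L_p(\mu)$, define
\[
\Gamma_\mu(S,\nu,h):=\sum_{i=1}^m\|w_i\|_{p',\nu}\,\|h\one_{A_i}\|_{p,\mu}.
\]
Part (a) of the next lemma is a duality in the spirit of Schur's test and its converse.

\begin{lem}\label{lem:dual}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $s_{p,r}(S,\mu)^{1/p}$ is the supremum of $\Gamma_\mu(S,\nu,h)$ over all probability measures $\nu\ll\mu$ and all bounded $h\ge0$ with $\|h\|_{pr,\mu}\le1$.
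\item Let $\nu\ll\mu$ be a probability measure, $\nu(U)=1$, and $h\in L_p(\mu)$. There are bounded continuous $e_1,\dots,e_m\ge0$ with
\[
\|e_i\|_{p,\mu_i}\le\|h\|_{p,\mu_i}\quad(i\in I),\qquad
\Big\|\one_U\sum_iw_ie_i\Big\|_{p,\mu}\ge\tfrac12\Gamma_\mu(S,\nu,h).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $p=1$, we have $s_{1,r}(S,\mu)=\|\sum_i\|w_i\|_{\infty,\mu}\one_{A_i}\|_{r',\mu}$. The choice $\nu=\mu$ is optimal, and the claim is the duality of $L_r$ and $L_{r'}$.

Let $p>1$. For admissible $c$, H\"older's inequality gives
\[
\Gamma_\mu(S,\nu,h)\le\Big(\int\sum_ic_i^{1-p'}w_i^{p'}\dd\nu\Big)^{1/p'}\Big(\int W_ch^p\dd\mu\Big)^{1/p}\le\|W_c\|_{r',\mu}^{1/p}.
\]
For the converse, let $\mathcal K\subseteq[0,1]^{2m}$ be the closure of the set of all $(u,v)$ with $u_i=\int w_i^{p'}\dd\nu$ and $v_i=\int_{A_i}h^p\dd\mu$, for $\nu,h$ as in the statement. It is compact and convex. For $c\in(0,\infty)^m$, let
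\[
F(u,v;c):=\sum_i\Big(\frac{u_ic_i^{1-p'}}{p'}+\frac{v_ic_i}p\Big).
\]
This function is continuous, linear in $(u,v)$ and convex in $c$. By the minimax theorem \citep{S58}, $\max_{\mathcal K}\inf_cF=\inf_c\max_{\mathcal K}F$. Since $\inf_cF=\sum_iu_i^{1/p'}v_i^{1/p}$, the left side is the supremum in (a). With $\alpha_c:=\|\sum_ic_i^{1-p'}w_i^{p'}\|_{\infty,\mu}>0$, Young's inequality gives
\[
\max_{\mathcal K}F=\frac{\alpha_c}{p'}+\frac{\|W_c\|_{r',\mu}}p\ge\big(\alpha_c^{p-1}\|W_c\|_{r',\mu}\big)^{1/p}\ge s_{p,r}(S,\mu)^{1/p},
\]
where the last step holds because $\alpha_c^{p-1}c$ is admissible.

(b) Choose $\zeta_i\ge0$ with $\|\zeta_i\|_{p,\nu}\le1$ and $\int w_i\zeta_i\dd\nu\ge\frac34\|w_i\|_{p',\nu}$. Put $e_i:=\|h\one_{A_i}\|_{p,\mu}(\mathrm d\nu/\mathrm d\mu)^{1/p}\zeta_i$. Then $\|e_i\|_{p,\mu}\le\|h\one_{A_i}\|_{p,\mu}$, which implies the first inequality, and
\[
\Big\|\one_U\sum_iw_ie_i\Big\|_{p,\mu}=\Big\|\sum_i\|h\one_{A_i}\|_{p,\mu}w_i\zeta_i\Big\|_{p,\nu}\ge\tfrac34\Gamma_\mu(S,\nu,h).
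\]
Finally, approximate each $e_i$ in $L_p(\mu)$ by non-negative bounded continuous functions of no larger norm.
\end{proof}

The measure $\nu$ can be moved onto a small set at a cost that does not depend on the scheme.

\begin{lem}\label{lem:small}
If $\sup_{S\in\cls}s_{p,r}(S,\mu)=\infty$, then for all $\eta,T>0$ there are $S\in\cls$, a pair $\nu,h$ as in Lemma~\ref{lem:dual}(a), and a set $U$ such that $\nu(U)=1$, $\mu(U)\le\eta$ and $\Gamma_\mu(S,\nu,h)\ge T$.
\end{lem}

\begin{proof}
Choose a finite set $F\subseteq\X$ such that the point masses of $\mu$ outside $F$ add up to at most $\eta/2$. By Lemma~\ref{lem:dual}(a), there are $S\in\cls$, $\nu_0$ and $h$ with $\Gamma_\mu(S,\nu_0,h)\ge T+|F|+1$.

Partition $\X\setminus F$ into finitely many measurable sets on each of which every $w_i$ varies by at most $1/m$. Let $E_1,\dots,E_J$ be those of positive $\nu_0$-measure, so that $\mu(E_j)>0$. If $E_j$ contains a point of positive $\mu$-mass, let $E_j'$ consist of one such point. Otherwise choose $E_j'\subseteq E_j$ with $0<\mu(E_j')\le\eta/(2J)$. Put $U:=\bigcup_jE_j'$ and $\nu_1:=\sum_j\nu_0(E_j)\,\mu(\cdot\,|E_j')$. Then $\mu(U)\le\eta$. Comparing $w_i$ on each $E_j$ with its infimum there shows that
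\[
\|w_i\|_{p',\nu_0}\le\sum_{x\in F}w_i(x)+\|w_i\|_{p',\nu_1}+\frac1m .
\]
Since $\|h\one_{A_i}\|_{p,\mu}\le1$ and $\sum_iw_i=1$, it follows that $\Gamma_\mu(S,\nu_1,h)\ge T$. In particular $0<\nu_1(U)\le1$, and $\nu:=\nu_1/\nu_1(U)$ is as required.
\end{proof}

The next lemma will force a local SVM to use a prescribed feature $\phi$.

\begin{lem}\label{lem:force}
There are constants $b_0,C_1\ge1$ and $\delta_0\in(0,1)$, depending only on the loss, with the following property. Let $b\ge b_0$ and $0<\delta\le\delta_0$. Let $D$ be a data set with non-negative outputs, and let $\phi\ge0$ be a function such that
\begin{equation}\label{eq:force}
\|y\|_{p,D}\ge b,\qquad\|y-\phi(x)\|_{p,D}\le\delta b .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item We have $\risk_D(\phi)+\delta\le C_1\delta b^p$.
\item If $\risk_D(f)\le C_1\delta b^p$, and $f(x)\le\theta\phi(x)+1$ for all $(x,y)\in D$ with $y\ge b/2$, then $\theta\ge1/2$.
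\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:lip}, $\psi(u)\le C(|u|+|u|^p)$, which gives (a) and fixes $C_1$. Choose $b_0\ge16$ with $c_L(b_0/8)^p\ge2$, and $\delta_0\le1/8$ with $C_1\delta_0<c_L8^{-p}/2$. Suppose that $\theta<1/2$ in (b). At observations with $y\ge b/2$ we then have $y-f(x)\ge y/2+(y-\phi(x))/2-1$. Hence all observations satisfy
\[
0\le y\le b/2+2|y-f(x)|+|y-\phi(x)|+2 .
\]
Taking norms gives $\|y-f(x)\|_{p,D}\ge b/8$. So $\risk_D(f)\ge c_L(b/8)^p-1\ge c_L(b/8)^p/2>C_1\delta b^p$, a contradiction.
\end{proof}

Our instances are built in stages, each of which is kept for a long range of sample sizes.

\begin{lem}\label{lem:slow}
Let $|P|_p<\infty$. For $t\in\N$, let $f_n^t$ be the localized SVM for a scheme $S^t$, kernels and a common parameter $\lb^{(t)}\in(0,1]$, none of which depends on $n$. Suppose that $\liminf_n\|f_n^t\|_{p,\mu}\ge\gamma_t$ almost surely, with constants $\gamma_t\to\infty$. Then there is a deterministic sequence $t(n)\to\infty$ such that $f_n:=f_n^{t(n)}$ almost surely satisfies the second part of \eqref{eq:L}, \eqref{eq:poly}, $\|f_n\|_{p,\mu}\to\infty$ and $\risk_P(f_n)\to\infty$.
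\end{lem}

\begin{proof}
Fix $t$, and let $m$ and $I$ belong to $S^t$. For $i\in I$, both $d_{n,i}/n$ and $M_{n,i}/n$ almost surely have positive finite limits. Since $q<1$, almost surely the inequalities
\[
\|f_n^t\|_{p,\mu}\ge\gamma_t-1,\qquad\min_{i\in I}\lb^{(t)}d_{n,i}/M_{n,i}^q\ge t,\qquad\min_{i\in I}(\lb^{(t)}/m)^td_{n,i}\ge t
\]
hold for all large $n$. Choose $n_1<n_2<\dots$ such that they hold for all $n\ge n_t$ with probability at least $1-2^{-t}$. Put $t(n):=t$ for $n_t\le n<n_{t+1}$ and $t(n):=1$ for $n<n_1$, and apply the Borel--Cantelli lemma. The divergence of the risk follows from \eqref{eq:coerc}.
\end{proof}

\begin{lem}\label{lem:build}
Let $h\in L_{pr}(\mu)$ with $h\ge2b_0$. Let $S^t\in\cls$ and probability measures $\nu_t\ll\mu$ satisfy $0<\Gamma_t:=\Gamma_\mu(S^t,\nu_t,h)\to\infty$. Let $B_t:=\max_{i\in I}\|h\|_{p,\mu_i}$, computed for $S^t$, and $a_0:=2^{-p}/C_1$. Let $k^0$ be a measurable kernel whose RKHS $H^0$ is separable and dense in $L_{pr}(\mu)$, such that
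\[
k^0(x,x)\le a_0h(x)^{-p}\ \text{ for all }x,\qquad
k^0(x,x)\le a_0B_t^{-p}\ \text{ for all $t$ and $\nu_t$-almost all }x .
\]
Then there is a divergent instance for $(\cls,\mu,r)$ with $Y=h(X)$. Its kernels are positive multiples of $k^0+\phi\otimes\phi$ with bounded functions $\phi$, which are continuous if $h$ is.
\end{lem}

\begin{proof}
Fix $t$. Put $\delta_t:=\min\{\delta_0,\Gamma_t^{-1/2}\}$ and $U:=\{x:k^0(x,x)\le a_0B_t^{-p}\}$, and take $e_i$ from Lemma~\ref{lem:dual}(b). For $i\in I$, let $b_i:=\frac12\|h\|_{p,\mu_i}\ge b_0$. For $T$ large enough, the functions
\[
\phi_i:=\min\{h,T\}+\tfrac14\delta_te_i
\]
satisfy $\|h-\phi_i\|_{p,\mu_i}<\delta_tb_i$ for all $i\in I$. Let $\beta_t^2:=1+\|k^0\|_\infty^2+\max_i\sup_x\phi_i(x)^2$. At stage $t$ we use
\[
k_i:=\beta_t^{-2}(k^0+\phi_i\otimes\phi_i),\qquad\lb^{(t)}:=\delta_t/\beta_t^2 .
\]
Then $\|k_i\|_\infty\le1$, $\beta_t^2k_i-k^0$ is a kernel, and $\beta_t^2\lb^{(t)}=\delta_t\to0$. This gives Assumption~\ref{ass:cons} and the first part of \eqref{eq:L}.

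Let $i\in I$. By the strong law of large numbers, almost surely \eqref{eq:force} holds for $D_{n,i},\phi_i,b_i,\delta_t$ for all large $n$. By (K2), write the local SVM as $f_{n,i}=g+\theta\phi_i$, using the representation of minimal norm. Comparison with $\phi_i$ and Lemma~\ref{lem:force}(a) give
\[
\risk_{D_{n,i}}(f_{n,i})+\delta_t\big(\|g\|_{H^0}^2+\theta^2\big)\le C_1\delta_tb_i^p .
\]
Therefore $g(x)^2\le C_1b_i^pk^0(x,x)$, which is at most $1$ if $h(x)\ge b_i/2$ or $x\in U$. Lemma~\ref{lem:force}(b) yields $\theta\ge1/2$, and so $f_{n,i}\ge\delta_te_i/8-1$ on $U$. The weights with $i\notin I$ vanish $\mu$-almost surely. Hence, almost surely,
\[
\liminf_n\|f_n^t\|_{p,\mu}\ge\frac{\delta_t}8\Big\|\one_U\sum_iw_ie_i\Big\|_{p,\mu}-1\ge\frac{\delta_t\Gamma_t}{16}-1 .
\]
The right side tends to infinity with $t$, and Lemma~\ref{lem:slow} completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

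\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Take admissible $c_n$ with $s:=\sup_n\|W_{c_n}\|_{r',\mu}<\infty$. We mostly drop the index $n$, let all sums run over $i\in I$, and put $\pi_i:=c_i\mu(A_i)$. For measurable $u\ge0$,
\begin{equation}\label{eq:sum}
\sum_i\pi_i\int u\dd\mu_i=\int W_c\,u\dd\mu\le s\|u\|_{r,\mu}.
\end{equation}
In particular $\sum_i\pi_i\le s$. Under \eqref{eq:L}, we have $\{i:d_i>0\}=I$ with probability tending to one, so \eqref{eq:L} implies \eqref{eq:Lweak}. We assume the latter. By Lemma~\ref{lem:cal}(b) with $a=1$, it suffices to prove $L_p$-consistency.

\emph{Step 1: Reduction to local excess risks.} The function $\varrho_x$ is convex. Together with H\"older's inequality, \eqref{eq:adm} and Lemma~\ref{lem:cal}(c), this gives, $\mu$-almost surely,
\[
\varrho(f_n)^p\le\Big(\sum_iw_i\varrho(f_{n,i})\Big)^p\le\sum_ic_i\one_{A_i}\varrho(f_{n,i})^p\le K\sum_ic_i\one_{A_i}\Delta(f_{n,i})+W_c\Psi_K .
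\]
Integrating, we obtain
\[
\|\varrho(f_n)\|_{p,\mu}^p\le K\mathcal E_n+s\|\Psi_K\|_{r,\mu},\qquad
\mathcal E_n:=\sum_i\pi_i\big(\risk_{P_i}(f_{n,i})-\risk_{P_i}^*\big).
\]
As $K$ is arbitrary, it remains to prove that $\mathcal E_n\to0$ in probability.

\emph{Step 2: Approximation error.} Let $J_i:=\inf_{g\in H_{n,i}}\{\risk_{P_i}(g)+\lb_i\|g\|_{H_{n,i}}^2\}$ if $d_i>0$, and $J_i:=\risk_{P_i}(0)$ otherwise. We claim that $\mathcal A_n:=\sum_i\pi_i(J_i-\risk_{P_i}^*)$ satisfies $\E\mathcal A_n\to0$.

Fix $\eta,T>0$. The endpoints of $F^*$ belong to $L_{pr}(\mu)$. By denseness and Lemma~\ref{lem:cal}(b), there are $g_j\in H^{(j)}$ with $\|\Delta(g_j)\|_{r,\mu}\le\eta$ for $j=1,\dots,\ell$. Let $B:=\max_j\|g_j\|_{H^{(j)}}^2$. If $\tilde\lb_i<1$, then (K1) gives
\[
J_i-\risk_{P_i}^*\le\sum_{j=1}^\ell\int\Delta(g_j)\dd\mu_i+B\tilde\lb_i .
\]
If $\tilde\lb_i=1$, we use
\[
J_i\le\risk_{P_i}(0)\le CT\tilde\lb_i+C\int\bar\tau\one_{\{\bar\tau>T\}}\dd\mu_i .
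\]
By \eqref{eq:sum},
\[
\mathcal A_n\le s\ell\eta+Cs\|\bar\tau\one_{\{\bar\tau>T\}}\|_{r,\mu}+(B+CT)\sum_i\pi_i\tilde\lb_i .
\]
The last sum is bounded by $s$ and tends to zero in probability, hence also in mean. The claim follows by letting $n\to\infty$ and then $\eta\to0$ and $T\to\infty$.

\emph{Step 3: Estimation error.} Fix $\eps\in(0,1]$. Let $E_i$ be the event that $d_i=0$ or $\max\{1/\eps,M_i\}^q\le\eps\lb_id_i$, and let $E:=\bigcap_iE_i$. Since $M_i\ge1$, \eqref{eq:Lweak} implies $\Pr(E^c)\to0$. Put
\[
u_\eps(x):=\int\tau(y)\big(\eps+\one_{\{\tau(y)>1/\eps\}}\big)\dd P(y|x).
\]
Given $d_i=d\ge1$, the set $D_{n,i}$ has law $P_i^d$ and $\lb_i$ is constant. We condition for one region at a time, so the dependence between regions plays no role. Lemma~\ref{lem:loo} gives
\[
\E\big[\one_{E_i}\risk_{P_i}(f_{n,i})\big]\le\E J_i+C\int u_\eps\dd\mu_i ,
\]
the case $d_i=0$ being covered by the definition of $J_i$. Excess risks are non-negative, so
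\[
\one_E\big(\risk_{P_i}(f_{n,i})-\risk_{P_i}^*\big)\le\one_{E_i}\risk_{P_i}(f_{n,i})-\risk_{P_i}^*+\one_{E^c}\risk_{P_i}^* .
\]
With $\risk_{P_i}^*\le C\int\bar\tau\dd\mu_i$ and \eqref{eq:sum}, we obtain
\[
\E[\one_E\mathcal E_n]\le\E\mathcal A_n+Cs\|u_\eps\|_{r,\mu}+Cs\|\bar\tau\|_{r,\mu}\Pr(E^c).
\]
Markov's inequality and Step 2 give $\limsup_n\Pr(\mathcal E_n>\eta)\le Cs\|u_\eps\|_{r,\mu}/\eta$ for every $\eta>0$. Finally, $u_\eps\le2\bar\tau$ and $u_\eps\to0$ pointwise as $\eps\to0$, so $\|u_\eps\|_{r,\mu}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
We check \eqref{eq:Lweak} with $r=1$. By the law of large numbers, $\max_iM_{n,i}=O(n)$ almost surely, which gives the second part. Once $\Lambda_n\ge1$, we have $\tilde\lb_{n,i}\le2\Lambda_n/(d_{n,i}+1)$. As $d_{n,i}$ is binomial, $\mu(A_{n,i})\,\E[1/(d_{n,i}+1)]\le1/(n+1)$. So the sum in \eqref{eq:Lweak} has expectation at most $2\Lambda_n\sum_ic_{n,i}/n\to0$.
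\end{proof}

In the next two proofs, $k$ is a measurable kernel with $\|k\|_\infty\le1$ whose RKHS $H$ is separable and dense in $L_{pr}(\mu)$. One can take $k=\sum_j2^{-j}\chi_j\otimes\chi_j$, where the functions $\chi_j\colon\X\to[-1,1]$ span a dense subspace of the separable space $L_{pr}(\mu)$. Both proofs are gliding hump constructions.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
By Theorem~\ref{thm:suff}, (i) implies (ii) and (iii). A divergent instance violates (iii), and by Lemma~\ref{lem:cal}(a) also (ii). So it suffices to construct one when (i) fails.

By Lemma~\ref{lem:small}, there are $S^t\in\cls$, $\nu_t$, $h_t\ge0$ and $U_t$ with
\[
\|h_t\|_{pr,\mu}\le1,\qquad\nu_t(U_t)=1,\qquad\mu(U_t)\le2^{-t},\qquad\Gamma_\mu(S^t,\nu_t,h_t)\ge4^t .
\]
Let $h:=2b_0+\sum_t2^{-t}h_t\in L_{pr}(\mu)$, redefined as $2b_0$ on the null set where the series diverges. Then $\Gamma_\mu(S^t,\nu_t,h)\ge2^t$. With $B_t$ and $a_0$ from Lemma~\ref{lem:build}, put
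\[
\omega:=a_0^{1/2}\max\Big\{h,\ \sup_tB_t\one_{U_t}\Big\}^{-p/2},\qquad k^0:=(\omega\otimes\omega)\cdot k ,
\]
where $\omega:=0$ if the supremum is infinite. This kernel satisfies both bounds in Lemma~\ref{lem:build}. By the Borel--Cantelli lemma, almost every point lies in only finitely many $U_t$, so the bounded function $\omega$ is positive $\mu$-almost surely. The RKHS $\omega H$ of $k^0$ is separable. It is also dense in $L_{pr}(\mu)$: if $u\in L_{(pr)'}(\mu)$ annihilates $\omega H$, then $u\omega$ annihilates $H$, whence $u=0$. Now apply Lemma~\ref{lem:build}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We give each stage its own part of $\X$, on which the kernel contains the features of all regions of that stage. Each feature is made so large on small subsets of the other regions that only its own region can use it. All regions have positive measure by hypothesis.

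\emph{Step 1: One stage.} By Lemma~\ref{lem:dual}(a), choose $S^t\in\cls$, $\nu_t$ and a bounded $h_t\ge0$ with $\|h_t\|_{pr,\mu}\le1$ and $\Gamma_\mu(S^t,\nu_t,h_t)\ge4^t$. Take $e_i$ from Lemma~\ref{lem:dual}(b) with $U=\X$. Since $\mu$ is atomless, there are pairwise disjoint sets $Z_{ij}\subseteq A_j\setminus A_i$, $i\ne j$, of positive measure whose union $Z$ has arbitrarily small measure. We take it so small that $\hat h_t:=(3b_0+h_t)\one_{Z^c}$ satisfies
\[
b_j:=\tfrac12\|\hat h_t\|_{p,\mu_j}\ge\max\big\{b_0,\tfrac12\|h_t\|_{p,\mu_j}\big\}\ \text{ for all }j,
\qquad\Big\|\one_{Z^c}\sum_iw_ie_i\Big\|_{p,\mu}\ge4^{t-1}.
\]
For a number $N_t>0$ to be chosen later, put
\[
\varphi_i:=\hat h_t+\tfrac14\delta_0e_i,\qquad\phi_{t,i}:=\varphi_i+N_t\sum_{j\ne i}\one_{Z_{ij}} .
\]
Then $\phi_{t,j}=\varphi_j$ on $A_j$, and $\|\hat h_t-\varphi_j\|_{p,\mu_j}\le\delta_0b_j/2$. Let $\mathcal U_t$ be the finite set of the functions
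\[
\one_{A_j},\quad\one_{Z_{ij}},\quad\hat h_t^p\one_{A_j},\quad e_j^p\one_{A_j},\quad\hat h_t^{pr},\quad\one_{Z^c}\Big(\sum_iw_ie_i\Big)^p .
\]

\emph{Step 2: Separating the stages.} By the convexity theorem of \citet{L40}, for finitely many integrable functions $u$ and $\vartheta\in[0,1]$ there is a set $V$ with $\int_Vu\dd\mu=\vartheta\int u\dd\mu$ for all of them. Hence we can recursively choose sets $V_t$ such that $\int_{V_t\cap E}u\dd\mu=2^{-t}\int_Eu\dd\mu$ for all $u\in\mathcal U_1\cup\dots\cup\mathcal U_t$ and all $E$ in the algebra generated by $V_1,\dots,V_{t-1}$. The sets $\Omega_t:=V_t\setminus\bigcup_{v>t}V_v$ are disjoint, and
\begin{equation}\label{eq:copy}
\int_{\Omega_t}u\dd\mu=\pi_t\int u\dd\mu\quad(u\in\mathcal U_t),\qquad
\pi_t:=2^{-t}\prod_{v>t}(1-2^{-v})\in[2^{-t-1},2^{-t}].
\end{equation}
Let $\Omega_0$ be the complement of their union. Let $Y=h(X)$ with $h:=\sum_{t\ge1}\hat h_t\one_{\Omega_t}$. By \eqref{eq:copy}, $|P|_{pr}\le3b_0+1$. Define
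\[
k^*:=(\one_{\Omega_0}\otimes\one_{\Omega_0})\,k+\sum_{t\ge1}\sigma_t\,(\one_{\Omega_t}\otimes\one_{\Omega_t})\Big(\eta_tk+\sum_i\phi_{t,i}\otimes\phi_{t,i}\Big),
\qquad\lb^{(t)}:=\tfrac12\delta_0\sigma_t\pi_t .
\]
The numbers $\eta_t>0$ and $N_t$ are fixed in Step 3, independently of $\sigma_t$. Afterwards, $\sigma_t\in(0,1]$ is taken so small that $\|k^*\|_\infty\le1$. The RKHS of $k^*$ is the orthogonal sum of the RKHSs of its summands. It is separable and contains $\one_{\Omega_t}H$ for every $t\ge0$, so it is dense in $L_{pr}(\mu)$. Moreover, $\lb^{(t)}\to0$.

\emph{Step 3: The local SVMs.} Fix $t$ and a region $A_j$ of $S^t$, and use $k^*$ and $\lb^{(t)}$. The minimization defining $f_{n,j}$ splits over the sets $\Omega_v$. Let $D'$ consist of the $d'$ observations with input in $A_j\cap\Omega_t$. By (K2), we have $f_{n,j}=g+\sum_i\theta_i\phi_{t,i}$ on $\Omega_t$, where $(g,\theta)$ minimizes
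\[
\risk_{D'}\Big(g+\sum_i\theta_i\phi_{t,i}\Big)+\lb'\Big(\eta_t^{-1}\|g\|_H^2+\sum_i\theta_i^2\Big),\qquad\lb':=\frac{\delta_0\pi_td_{n,j}}{2d'} .
\]
By \eqref{eq:copy} and the strong law of large numbers, the following hold almost surely for all large $n$: we have $\lb'\in[\delta_0/4,\delta_0]$; condition \eqref{eq:force} holds for $D',\phi_{t,j},b_j,\delta_0$; and for each $i\ne j$, a fraction of at least $\mu_j(Z_{ij})/2>0$ of the inputs in $D'$ lies in $Z_{ij}$. Comparison with $\phi_{t,j}$ and Lemma~\ref{lem:force}(a) then give
\[
\risk_{D'}(f_{n,j})\le C_1\delta_0b_j^p,\qquad\|g\|_H^2\le4C_1b_j^p\eta_t,\qquad\sum_i\theta_i^2\le4C_1b_j^p .
\]
Choose $\eta_t:=1/(16C_1\max_jb_j^p)$, so that $|g|\le1/2$.

Let $i\ne j$. On $Z_{ij}\cap\Omega_t$ the output is zero, while $|f_{n,j}|\ge N_t|\theta_i|-C'$ because the $\varphi_l$ and $\theta_l$ are bounded. The bound on $\risk_{D'}(f_{n,j})$ and the lower growth of $\psi$ thus give $N_t|\theta_i|\le C''$. Here $C'$ and $C''$ are deterministic and do not depend on $n$, $N_t$ or $\sigma_t$. Choose $N_t$ so large that this forces $\sum_{i\ne j}|\theta_i|\sup_x\varphi_i(x)\le1/2$ for every $j$. Then
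\[
|f_{n,j}-\theta_j\varphi_j|\le1\qquad\text{on }\Omega_t\setminus Z .
\]
All observations in $D'$ with positive output have their input in this set, so Lemma~\ref{lem:force}(b) gives $\theta_j\ge1/2$. Hence $f_{n,j}\ge\delta_0e_j/8-1$ on $\Omega_t\setminus Z$. By \eqref{eq:copy}, almost surely,
\[
\liminf_n\|f_n^t\|_{p,\mu}\ge\frac{\delta_0}8\,\pi_t^{1/p}\,4^{t-1}-1\ge\delta_02^{t-6}-1 .
\]
Lemma~\ref{lem:slow} now provides the divergent instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The first assertion follows from \eqref{eq:R2}. For the second, observe that every scheme $S$ satisfies $s_p(S)=s_{p,1}(S,\mu_S)$ for some probability measure $\mu_S$. Indeed, take a countable subset of $\X$ whose image under $x\mapsto(w_i(x),\one_{A_i}(x))_{i=1}^m$ is dense in the image of $\X$, and let $\mu_S$ give positive mass to each of its points.

Suppose that $s_p$ is unbounded on $\cls$. Applying Lemma~\ref{lem:dual}(a) to $\mu_S$ and normalizing $h^p\dd\mu_S$, we obtain $S^t\in\cls$ and probability measures $\nu_t,\rho_t$ with
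\[
\sum_i\|w_i\|_{p',\nu_t}\,\rho_t(A_i)^{1/p}\ge4^t .
\]
Let $\mu:=\sum_{t\ge1}2^{-t-1}(\nu_t+\rho_t)$ and $h:\equiv2b_0$. Then $\nu_t\ll\mu$, $\Gamma_\mu(S^t,\nu_t,h)\ge2^{t-1}$ and $B_t=2b_0$. The RKHS of the given continuous kernel $k$ is separable because $\X$ is. Lemma~\ref{lem:build} therefore applies with $k^0:=a_0(2b_0)^{-p}\|k\|_\infty^{-2}\,k$.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:shepard}]
We write $\asymp$ for equality up to factors depending only on $d,\alpha,p$, and put $\Sigma_\gamma:=\sum_{j=1}^Rj^{d-1-\gamma}$. For every $x$ and $1\le j\le R$, the number of grid points with $j-1\le G|x-z|\le j$ is $\asymp j^{d-1}$. Hence, uniformly in $x$,
\[
\|(w_z(x))_z\|_{\ell_{p'}}\asymp\Xi:=\begin{cases}\Sigma_{\alpha p'}^{1/p'}/\Sigma_\alpha,&p>1,\\1/\Sigma_\alpha,&p=1.\end{cases}
\]
A constant vector with $c_z\asymp\Xi^p$ therefore satisfies \eqref{eq:adm} everywhere, and $s_p(S)$ is at most a constant multiple of $R^d\Xi^p$. Conversely, translation invariance gives $\|w_z\|_{p',\mu}\asymp G^{-d/p'}\Xi$, so
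\[
\Gamma_\mu(S,\mu,1)\asymp G^d\cdot G^{-d/p'}\Xi\cdot(R/G)^{d/p}=R^{d/p}\,\Xi .
\]
By Lemma~\ref{lem:dual}(a) and \eqref{eq:R2}, $s_{p,r}(S,\mu)^{1/p}\asymp s_p(S)^{1/p}\asymp R^{d/p}\Xi$.

Let $p>1$ and $R\to\infty$. If $\alpha p'<d$, this quantity stays bounded. If $\alpha p'=d$, it grows like $(\log R)^{1/p'}$. If $\alpha p'>d$, it diverges because $\Sigma_\alpha=o(R^{d/p})$. For $p=1$ it equals $R^d/\Sigma_\alpha$, which is bounded exactly when $\alpha=0$.
\end{proof}

\end{document}
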